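# The Price of General-Purpose and Model-Agnostic Estimation Under Post-randomization

Claude

*Autonomous unpublished manuscript*

**Abstract.** An agency usually perturbs a sensitive variable once, before knowing how the data will be analyzed. Tian and Zhao (2024) gave an efficient estimator for data perturbed by the Post-Randomization Method (PRAM) with a given invertible transition matrix. We determine how much can be gained by changing the release itself. The *price* of an $\varepsilon$-differentially private record-by-record release is the worst-case ratio, over parameters and distributions, of its efficiency bound to that of the best $\varepsilon$-private release tailored to both.

With $K$ categories, every PRAM matrix has price at least $K-1$. The usual symmetric matrix attains this value when its diagonal is at least $1/2$. For $K\ge3$, no release has price below $(K+1)/2$, and an explicit release attains this bound as $\varepsilon\to\infty$. For fixed $\varepsilon$ and $K\to\infty$, the optimal price is asymptotic to $K\max\{1,2e^\varepsilon/(e^\varepsilon+2)\}$. For estimating functions affine in an equally spaced response, the possible gain is unbounded. The best PRAM matrix then has price of order $\min(K,e^{\varepsilon/3})$, while the best release has price of order $\log\{2+\min(\varepsilon,\log K)\}$.

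## 1 Introduction

### 1.1 Background

A public-use file serves many analysts. One wants the prevalence of a rare condition, another a contrast between two categories, and a third a regression coefficient. The agency has to protect the respondents with one perturbation, chosen before any of these questions is asked.

PRAM (Gouweleeuw et al., 1998) replaces a variable $Y\in\{0,\dots,K-1\}$ by a random category $Z$. The replacement follows a published $K\times K$ matrix $P_{zy}=\Pr(Z=z\mid Y=y)$. The matrix is *$\varepsilon$-private* if any two entries in the same row have ratio at most $e^\varepsilon$. Throughout, $\varepsilon>0$ and

$$t=e^\varepsilon,\qquad \lambda=t-1 .$$

The usual choice is *randomized response*, with diagonal entries $t/(t+K-1)$ and all other entries $1/(t+K-1)$. PRAM matrices are typically required to keep each value with probability at least $1/2$. An $\varepsilon$-private matrix can do this exactly when $t\ge K-1$.

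### 1.2 Existing Work and Motivations

Tian and Zhao (2024) consider parameters defined by estimating equations, and correct the estimating function with $P^{-1}$. Their estimator needs no model for $Y$ given the covariates, and it attains the semiparametric efficiency bound. Kormos and van der Vaart (2026) develop efficiency theory under fixed privacy mechanisms for a class of doubly robust parameters.

These results settle the analyst's problem for the data that were released. They leave three questions about the procedure as a whole.

1. **Generality.** How much efficiency is lost by using one matrix for all parameters and all distributions?
2. **Other releases.** How much of this loss can be recovered at the same privacy level, if the release need not be a square matrix?
3. **Model-agnostic weights.** The weights $P^{-1}$ ignore the data distribution. Is this still harmless when the release can be chosen?

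### 1.3 Related Work

Kairouz et al. (2016) showed that staircase mechanisms are optimal for a broad class of utilities under local privacy. We use their decomposition. Steinberger (2024), Duchi and Ruan (2024), and Amorino and Gloter (2026) study mechanisms tailored to a given estimation problem. Such mechanisms form our benchmark.

Whether one mechanism can be optimal for all users was studied by Ghosh et al. (2012) and Brenner and Nissim (2014). Under local privacy, randomized response is universally optimal for $K=2$, and no mechanism is for $K\ge3$. The closest quantitative result that we know is in *Releasing One Private State to Decision-Makers with Unknown Utilities* (2026). It finds that the best worst-case relative loss of decision value is $1-1/(2^{K-1}-1)$. We study asymptotic variance, for which the ratio turns out to be linear in $K$.

For bounded $\varepsilon$, a price of order $K$ can be deduced from known results on distribution estimation and linear queries (Ye and Barg, 2018; Edmonds et al., 2020). Those results compare worst-case risks. They do not give the sharp ratio at individual distributions, or its behavior as $\varepsilon$ grows.

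Our constructions use subset selection (Ye and Barg, 2018), unary encoding (Wang et al., 2017), and random rounding followed by randomized response (Balle et al., 2019). The variance $e^{-2\varepsilon/3}$ behind Theorem 4(a) is familiar from Geng and Viswanath (2016). Cai and Wei (2022) study a related cost of adapting to an unknown scale, under communication constraints.

### 1.4 Overview

We answer the three questions in order.

1. **Generality.** Every PRAM matrix loses a factor of at least $K-1$ on some problem. When $t\ge K-1$, randomized response never loses more.
2. **Other releases.** For $K\ge3$, every release loses a factor of at least $(K+1)/2$ on some problem, and this is sharp as $\varepsilon\to\infty$. We also find the sharp leading constant when $t=o(K)$.
3. **Model-agnostic weights.** For regression with an equally spaced response, $K\ge e^{\varepsilon/2}$ and large $\varepsilon$, the best price with fixed weights has order $e^{\varepsilon/3}$. The optimal price has order $\log\varepsilon$.

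Section 2 defines the price. Section 3 describes two releases and states the theorems. Section 4 evaluates the bounds, and Section 5 concludes. All proofs are in the supplementary materials after the references.

## 2 Understanding the Efficiency of a Release

### 2.1 Problem Setting

We use the following notation.

- $Y$ is the sensitive variable and $X$ is a vector of unperturbed covariates. The vector $\pi_x$ has entries $\Pr(Y=y\mid X=x)>0$.
- A *release* is an $\varepsilon$-private matrix $Q_{zy}=\Pr(Z=z\mid Y=y)$ with any finite number of nonzero rows. It is applied independently to each record.
- A *PRAM matrix* is a release that is square and invertible.

The parameter $\beta$ solves $E\{U(X,Y;\beta)\}=0$, and $\Omega=E(\partial U/\partial\beta^{\rm T})$ is nonsingular at the true value $\beta_0$. A scalar target $c^{\rm T}\beta$ has complete-data influence function $u(x,y)=-c^{\rm T}\Omega^{-1}U(x,y;\beta_0)$. When $(X,Z)$ is observed, its efficiency bound is

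$$V_Q=\inf\big\{E\phi(X,Z)^2:\ E\{\phi(X,Z)\mid X,Y\}=u(X,Y)\big\},\tag{1}$$

with $\inf\emptyset=\infty$ (van der Vaart, 1998, Section 25.5). No regular estimator has a smaller asymptotic variance. For a PRAM matrix the constraint has a unique solution, which is the influence function of Tian and Zhao's estimator.

Let $V_*$ be the infimum of (1) over all $\varepsilon$-private releases. Here the release may depend on the parameter, on the distribution, and on $x$. The *price* of $Q$ is

$$\rho(Q)=\sup V_Q/V_* ,$$

where the supremum is over all distributions and targets with $0<V_*<\infty$. It is the worst-case asymptotic ratio of the sample sizes needed for equal precision.

The *regression price* $\rho^{\rm reg}(Q)$ restricts the supremum to estimating functions $U=A(x;\beta)+B(x;\beta)y$. This class includes least squares and generalized linear model scores with response $Y$.

We write $\rho_{\rm PRAM}$ and $\rho_{\rm opt}$ for the infima of $\rho(Q)$ over PRAM matrices and over all releases. The quantities $\rho^{\rm reg}_{\rm PRAM}$ and $\rho^{\rm reg}_{\rm opt}$ are defined in the same way.

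Covariates can be removed from the problem. For a probability vector $\pi$ and $u\in\mathbb R^K$, put

$$v_Q(\pi,u)=\inf\{\operatorname{Var}_\pi\phi(Z):Q^{\rm T}\phi=u\},\qquad v_*(\pi,u)=\inf_Qv_Q(\pi,u).\tag{2}$$

**Proposition 1.** *The price $\rho(Q)$ is the supremum of $v_Q(\pi,u)/v_*(\pi,u)$ over nonconstant $u$ and all probability vectors $\pi$, including those with zero entries. The regression price is the same supremum with $u_y=y/(K-1)$.*

### 2.2 Why Is an Efficient Estimator Not Enough?

Take $K=5$ and randomized response with diagonal $0.8$, so that $t=16$. Suppose that the target is $\theta=\Pr(Y\ne0)=0.01$. Then $\Pr(Z\neq0)=0.2+0.75\theta$, and the efficient estimator has asymptotic variance $0.292$.

The agency could instead have applied binary randomized response to the indicator of $Y\ne0$. At the same privacy level, the variance would be $\theta(1-\theta)+t/\lambda^2=0.081$. The ratio tends to $4=K-1$ as $\theta\to0$.

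Changing the matrix only moves this loss to another target. If $u$ is row $z$ of a PRAM matrix, the only solution in (2) is the indicator of $Z=z$. We show that some row always produces a ratio of at least $K-1$.

## 3 Towards the Best General-Purpose Release

### 3.1 Publishing a Decoy

A release with more than $K$ outputs admits many unbiased functions $\phi$. Each analyst can then choose the one suited to the problem at hand.

The *decoy release* publishes a set $S$ of one or two categories, with probabilities

$$Q_{Sy}=\frac{\omega_S\{1+\lambda\,1(y\in S)\}}{D},\qquad D=(K+1)t+\frac{(K-1)(K+2)}2.\tag{3}$$

Here $\omega_S=2$ for singletons and $\omega_S=1$ for pairs. When $t\gg K\gg1$, the output is usually the true category together with one random decoy.

### 3.2 A Multi-resolution Release

For regression, rescale the response to $[0,1]$. For each record, choose at random one of the grids with spacings $1/2,\ 1/4,\ 1/16,\ 1/256,\dots$, stopping near $\max(t^{-1/2},1/K)$. Round the response to that grid without bias and apply randomized response. Publish the result together with the identity of the grid.

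The analyst uses fine grids for small deviations from the conditional mean and coarse grids for large ones. The resulting function $\phi$ is unbiased for every guess of that mean, so a wrong guess affects only the variance. Section S5 gives the details.

### 3.3 Theoretical Results

**General Parameters.** The first theorem concerns the procedure of Tian and Zhao.

**Theorem 1.** *For every $K\ge2$ and $\varepsilon>0$, every PRAM matrix has price at least $K-1$. If $t\ge K-1$, randomized response has price exactly $K-1$.*

The second theorem shows how far any release can improve on this.

**Theorem 2.** *For every $K\ge3$ and $\varepsilon>0$,*

$$\frac{K+1}2\ \le\ \rho_{\rm opt}\ \le\ \frac{K+1}2+\frac{(K-1)(K+2)}{4t}.$$

*The decoy release satisfies the upper bound.*

**Remark 1 (The Possible Improvement).** Let $K\ge3$ and $t\ge K-1$. Then $\rho_{\rm PRAM}/\rho_{\rm opt}\le2(K-1)/(K+1)$, with equality in the limit $\varepsilon\to\infty$. Throughout this range, randomized response has the optimal price when $K=3$. When $K\ge9$, the decoy release has a smaller price than every PRAM matrix.

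**Many Categories.** Put

$$\kappa=\max\Big\{1,\frac{2t}{t+2}\Big\}.$$

**Theorem 3.** *For every $K\ge2$ and $\varepsilon>0$,*

$$\kappa K\big(1-5\sqrt{t/K}\big)\le\rho_{\rm opt}\le\kappa(K+t/4).$$

*In particular, $\rho_{\rm opt}\sim\kappa K$ whenever $t=o(K)$.*

Thus the optimal price is not monotone in the privacy level. For large $K$, the ratio $\rho_{\rm opt}/K$ is close to $1$ for $\varepsilon\le\log2$. It is close to $2$ for $1\ll t\ll K$, and close to $1/2$ for $t\gg K$.

**Regression Parameters.** Below, $\asymp$ denotes equality up to absolute constant factors.

**Theorem 4.** *Uniformly in $K\ge2$ and $\varepsilon>0$,*

$$\text{(a)}\quad\rho^{\rm reg}_{\rm PRAM}\asymp\min(K,e^{\varepsilon/3}),\qquad\qquad\text{(b)}\quad\rho^{\rm reg}_{\rm opt}\asymp\log\{2+\min(\varepsilon,\log K)\}.$$

*The lower bound in (a) also holds for any release if the unbiased function $\phi$ must be chosen independently of $\pi$.*

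**Remark 2 (Interpretation).** The lower bounds use no covariates, so they also hold for releases that depend on $x$. They are approached at distributions under which some categories are rare. The loss at other distributions can be much smaller.

**Remark 3 (Attaining the Bound).** Without covariates, a finite bound (2) is attained for the target $\pi^{\rm T}u$ as follows. Solve (2) with the empirical frequencies $\hat q$ of $Z$ in place of $Q\pi$, and average the solution $\hat\phi$ over the sample. The error is exactly $(\hat q-Q\pi)^{\rm T}\hat\phi$, so Slutsky's lemma applies.

## 4 Numerical Illustration

Table 1 evaluates Theorems 1 and 2. The privacy level is that of randomized response with diagonal $p$, so $t=(K-1)p/(1-p)$. We use the three values of $p$ from the simulations of Tian and Zhao.

| $K$ | Best PRAM matrix | Decoy, $p=0.75$ | Decoy, $p=0.85$ | Decoy, $p=0.95$ | Lower bound, all releases |
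|---|---|---|---|---|---|
| 5 | 4 | 3.59 | 3.31 | 3.10 | 3 |
| 10 | 9 | 6.50 | 6.03 | 5.66 | 5.5 |
| 50 | 49 | 29.84 | 27.80 | 26.19 | 25.5 |

*Table 1: Prices for general parameters. The decoy entries are upper bounds, rounded up.*

## 5 Concluding Remarks

In the usual PRAM range $t\ge K-1$, randomized response followed by matrix inversion is within a factor of two of the optimal price for general parameters. That factor is approached as $K$ and $t/K$ grow. For regression parameters the corresponding factor is unbounded, and closing the gap requires weights that adapt to the distribution.

We have not determined the exact value of $\rho_{\rm PRAM}$ for $t<K-1$, or the leading constant of $\rho_{\rm opt}$ when $t$ is proportional to $K$. The constants in Theorem 4 are also open.

## Supplementary Materials

The letters $c,C$ denote positive absolute constants. We write $\operatorname{Var}_y$ for the variance given $Y=y$, and $h(S)=\sum_{y\in S}h_y$.

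### S1 Preliminaries

**Information.** Put $I_Q(\pi,h)=\sum_z(Qh)_z^2/(Q\pi)_z$. Then

$$v_Q(\pi,u)=\sup_{h:\ \sum h_y=0}\{2u^{\rm T}h-I_Q(\pi,h)\}.\tag{4}$$

To see this, center $u$ so that $\pi^{\rm T}u=0$. Lagrange duality for (2) gives the supremum over all $h\in\mathbb R^K$. Adding $s\pi$ to a zero-sum $h$ lowers the objective by $s^2$, so zero-sum vectors suffice.

From now on, every $h$ has zero sum. Equation (4) has two consequences:

- $v_Q(\pi,u)\ge(u^{\rm T}h)^2/I_Q(\pi,h)$.
- If $I_{Q'}\le RI_Q$ for all $\pi,h$, then $v_Q\le Rv_{Q'}$.

**Staircase Decomposition.** Each row $q$ of a release lies in a cube $[a,ta]^K$. It is therefore a nonnegative combination of the vectors $\mathbf 1+\lambda1_S$ (Kairouz et al., 2016). The function $q\mapsto(q^{\rm T}h)^2/q^{\rm T}\pi$ is convex and homogeneous, hence subadditive. So there are $c_S\ge0$, depending only on $Q$, with

$$I_Q(\pi,h)\le\lambda^2\sum_Sc_S\frac{h(S)^2}{1+\lambda\pi(S)},\qquad\sum_Sc_S(\mathbf 1+\lambda1_S)=\mathbf 1.\tag{5}$$

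**Randomized Response and Rounding.** Apply randomized response to a variable $W$ taking values in a set $G$ of size $M$. For a function $g$ on $G$, put

$$\phi_g(z)=\Big\{(\lambda+M)g(z)-\sum_Gg\Big\}\Big/\lambda .$$

Then $E\{\phi_g(Z)\mid W\}=g(W)$. If $d_1,\dots,d_{M-1}$ are the differences $g(w')-g(w)$ for $w'\ne w$, direct calculation gives

$$\operatorname{Var}(\phi_g\mid W=w)=\lambda^{-2}\Big\{t\sum_id_i^2+\sum_{i<j}(d_i-d_j)^2\Big\}.\tag{6}$$

Using $\operatorname{Var}g(Z)\le Eg(Z)^2$, we also get

$$\operatorname{Var}\phi_g\le\frac{\lambda+M}{\lambda^2}\Big\{\lambda Eg(W)^2+\sum_Gg^2\Big\}.\tag{7}$$

*Rounding* a number to a finite set $G\subset\mathbb R$ means moving it at random to one of its two neighbors in $G$, preserving its mean. Points of $G$ stay fixed. Rounding $u_Y$ and then applying randomized response is $\varepsilon$-private.

**Lemma 1.** *Let $a_y=u_y-\min u$ and $b_y=\max u-u_y$. Then*

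$$v_*(\pi,u)\ge\operatorname{Var}_\pi(u_Y)+\frac t{\lambda^2}\sum_y\pi_y\max\Big\{a_y^2+b_y^2,\ \frac{(a_y+b_y)^2}\kappa\Big\}.$$

*Proof.* Let $Q^{\rm T}\phi=u$. Since $\operatorname{Var}_\pi\phi=\operatorname{Var}_\pi(u_Y)+\sum_y\pi_y\operatorname{Var}_y\phi$, it suffices to bound $\operatorname{Var}_y\phi$.

Keep three columns of $Q$, possibly with repetition: those of $y$, of a maximizer of $u$, and of a minimizer. For this three-input release take $\pi'=(1,0,0)$ and $h=(\gamma-\alpha,\alpha,-\gamma)$, with $\alpha,\gamma\ge0$. Then

$$\operatorname{Var}_y\phi\ge(\alpha b_y+\gamma a_y)^2/I(\pi',h).$$

With three inputs, the constraint in (5) forces $c_{\{i\}}-c_{\{i\}^c}$ to be independent of $i$. Hence $(c_S)$ is a convex combination of uninformative releases and five others. Three put weight $1/(t+1)$ on a singleton and on its complement. One puts $1/(t+2)$ on each singleton, and one puts $1/(2t+1)$ on each pair. Therefore $I(\pi',h)/\lambda^2$ is at most the largest of

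$$\frac{\alpha^2}t,\quad\frac{\gamma^2}t,\quad\frac{(\alpha-\gamma)^2}t,\quad\frac{\alpha^2+\gamma^2+(\alpha-\gamma)^2/t}{t+2},\quad\frac{(\alpha^2+\gamma^2)/t+(\alpha-\gamma)^2}{2t+1}.$$

Each is at most $(\alpha^2+\gamma^2)/t$, so $(\alpha,\gamma)=(b_y,a_y)$ gives the first bound. At $\alpha=\gamma=1$ their maximum is $\kappa/t$, which gives the second. ∎

*Proof of Proposition 1.* Minimizing (1) separately for each $x$ gives

$$V_Q=E\{(\pi_X^{\rm T}u_X)^2+v_Q(\pi_X,u_X)\},\qquad u_x=u(x,\cdot).$$

The same formula holds when the release depends on $x$. Since $\sup v_Q/v_*\ge1$, it follows that $\rho(Q)\le\sup v_Q/v_*$.

Taking $X$ constant and $U=u_Y-\beta$ gives the reverse inequality over positive $\pi$. All entries of a release are positive, so $v_Q(\cdot,u)$ is either identically infinite or continuous on the closed simplex. It is positive by Lemma 1. Hence boundary points do not increase the supremum of $v_Q/v_{Q'}$ for any $Q'$.

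The regression statement follows because $v_Q(\pi,a\mathbf 1+bu)=b^2v_Q(\pi,u)$. ∎

### S2 Proof of Theorem 1

**Lower Bound.** Let $M_z=\max_yP_{zy}$. Choose $z$ minimizing $M_z$, write $M=M_z$, and choose $y$ with $P_{zy}=M$. Every other entry of column $y$ is at least $M/t$. Since the column sums to one,

$$M\le t/(t+K-1).$$

This also shows that a diagonal of at least $1/2$ requires $t\ge K-1$.

Let $u$ be row $z$ of $P$, and let $\pi$ be the point mass at $y$. The unique solution of $P^{\rm T}\phi=u$ is the indicator of $z$. Hence $u$ is nonconstant and $v_P(\pi,u)=M(1-M)$.

The range of $u$ has length at most $M\lambda/t$, and $u_y$ is its upper endpoint. Round $u_Y$ to the two endpoints and apply (6). This gives $v_*\le(t/\lambda^2)(M\lambda/t)^2=M^2/t$. Thus

$$\rho(P)\ge t(1-M)/M\ge K-1.$$

**Upper Bound.** Let $m=K-1\le t$. Fix $y$ and write $a=a_y$, $b=b_y$. The expression in braces in (6) is convex in $d\in[-a,b]^m$, so it is maximized at a vertex. At a vertex with $j$ coordinates equal to $b$, its value is

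$$t\{jb^2+(m-j)a^2\}+j(m-j)(a+b)^2.$$

By the Cauchy–Schwarz inequality, $j(m-j)(a+b)^2\le m\{ja^2+(m-j)b^2\}$. Since $m\le t$, the value is at most $mt(a^2+b^2)$. Therefore $\operatorname{Var}_y\phi\le mt(a_y^2+b_y^2)/\lambda^2$, and Lemma 1 gives $v_P\le mv_*$. ∎

### S3 Proof of Theorem 2

**Upper Bound.** Fix $\pi$ and $h$, and define

$$A_i=\frac{h_i^2}{1+\lambda\pi_i}+\frac14\sum_{j\ne i}\frac{(h_i+h_j)^2}{1+\lambda(\pi_i+\pi_j)}.$$

The decoy release has $I_Q=(2\lambda^2/D)\sum_iA_i$. Expanding $h(S)^2$ and using $h_ih_j\le(h_i+h_j)^2/4$ shows that, for every $S$,

$$\frac{h(S)^2}{1+\lambda\pi(S)}\le\sum_{i\in S}A_i.$$

For any release $Q'$, the constraint in (5) gives $\sum_{S\ni i}c_S\le1/t$. Hence

$$I_{Q'}\le\frac{\lambda^2}t\sum_iA_i=\frac D{2t}I_Q .$$

By (4), $\rho(Q)\le D/(2t)$, which is the stated bound.

**Lower Bound.** Let $Q$ be any release. Fix $1\le m<K$ and put $n=K-m$. For a uniformly random set $H$ of $m$ categories, take

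$$\pi=1_H/m,\qquad u=1_{H^c},\qquad h=1_{H^c}/n-1_H/m.$$

Binary randomized response on $u_Y$ gives $v_*\le t/\lambda^2$. Since $u^{\rm T}h=1$, we have $1/\rho(Q)\le tI_Q(\pi,h)/\lambda^2$. Averaging over $H$ and using (5) gives

$$\frac1{\rho(Q)}\le\sum_Sc_S\Big(1+\frac{\lambda|S|}K\Big)e_{|S|}(m),\qquad e_k(m)=\frac t{1+\lambda k/K}\,E\frac{h(S)^2}{1+\lambda\pi(S)}.\tag{8}$$

The coefficients of the $e_{|S|}(m)$ sum to one and do not depend on $m$. Also $e_0(m)=0$. For $k\ge1$, symmetry lets us compute $e_k(m)$ with $H$ fixed and $S$ uniform among sets of size $k$.

Put $x=\pi(S)$ and $s=Ex=k/K$. Then $h(S)=K(s-x)/n$. Using $\lambda(s-x)=(1+\lambda s)-(1+\lambda x)$, we obtain

$$e_k(m)=\frac{tK^2}{\lambda n^2}\,E\frac{s-x}{1+\lambda x}.\tag{9}$$

We now write $1/(1+\lambda x)$ as a probability. Independently of $S$, draw a standard exponential variable $\xi$. Given $\xi$, form $T\subset H$ by including each element independently with probability $1-e^{-\lambda\xi/m}$. Then

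$$\Pr(T\cap S=\emptyset\mid S)=\frac1{1+\lambda x},\qquad\Pr(T\ne\emptyset)=\frac\lambda t.$$

Condition on $T$, with $|T|=r$. Given also $S\cap T=\emptyset$, the mean of $x$ is $k(m-r)/\{m(K-r)\}$. Hence

$$E\{(s-x)1(S\cap T=\emptyset)\mid T\}=\frac{\binom{K-r}k}{\binom Kk}\,\frac{krn}{Km(K-r)}\le\frac n{K^2m}\,kr\Big(1-\frac r{K-1}\Big)^{k-1}.$$

This vanishes when $r=0$. Substituting into (9), the privacy level cancels:

$$e_k(m)\le\frac1{nm}\max_{1\le r\le m}kr\Big(1-\frac r{K-1}\Big)^{k-1}.$$

In particular, $e_1(m)\le1/n$. For $k=2$, the maximum over integers $r$ is at most

$$B=\frac{2\lfloor(K-1)^2/4\rfloor}{K-1}.$$

For $k\ge3$, it is at most $(K-1)(1-1/k)^{k-1}\le4(K-1)/9\le B$, because $K\ge3$. So $e_k(m)\le B/(nm)$ for all $k\ge2$.

If $K$ is odd, take $m=B=(K-1)/2$. Then every $e_k(m)$ is at most $2/(K+1)$.

If $K$ is even, then $B=K(K-2)/\{2(K-1)\}$. Average (8) over $n\in\{K/2,K/2+1\}$ with weights $n/(K+1)$. The average of $e_1$ is at most $2/(K+1)$. For $k\ge2$, the average of $e_k$ is at most

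$$\frac B{K+1}\Big(\frac2K+\frac2{K-2}\Big)=\frac2{K+1}.$$

In both cases, $\rho(Q)\ge(K+1)/2$. ∎

### S4 Proof of Theorem 3

**Upper Bound.** We use the unary encoding of Wang et al. (2017). Given $Y$, publish independent bits $B_j$, with mean $1/2$ for $j=Y$ and $1/(t+1)$ otherwise. This release is $\varepsilon$-private.

The variable $w_j=2\{(t+1)B_j-1\}/\lambda$ has conditional mean $1(j=Y)$ and conditional variance $4t/\lambda^2+1(j=Y)$. Let $u_\circ$ be the midpoint of the range of $u$, and take $\phi=u_\circ+\sum_j(u_j-u_\circ)w_j$. Then

$$\operatorname{Var}_y\phi\le(Kt/\lambda^2+1/4)(\max u-\min u)^2.$$

By Lemma 1, the price is at most $\kappa\{K+\lambda^2/(4t)\}\le\kappa(K+t/4)$.

**Lower Bound.** We may assume $\delta=\sqrt{t/K}<1/5$. Choose an integer $m\in[\sqrt{Kt},\sqrt{Kt}+2]$ such that $n=K-m$ is even. Let $H$ be a uniformly random set of $m$ categories, and put $\pi=1_H/m$. Let $h$ vanish on $H$ and be a uniformly random balanced sign vector on $H^c$.

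Consider a row $q$ of a release $Q$, with average $\bar q$ and minimum $a\bar q$. The entries of $q/\bar q$ lie in $[a,ta]$ and have mean one. Their variance therefore satisfies

$$\sigma^2\le(ta-1)(1-a)\le\min\{\lambda^2/(4t),\ ta\}.$$

Writing $\bar q_{H^c}$ for the average of $q$ over $H^c$, we have

$$E\{(q^{\rm T}h)^2\mid H\}=\frac n{n-1}\sum_{y\notin H}(q_y-\bar q_{H^c})^2\le\frac n{n-1}K\sigma^2\bar q^2.$$

The variable $x=q^{\rm T}\pi/\bar q$ is at least $a$, has mean one, and has variance at most $\sigma^2/m$. Thus

$$E(1/x)=1+E\{(1-x)^2/x\}\le1+t/m.$$

The row averages $\bar q$ sum to one. Hence some choice of $(H,h)$ satisfies

$$I_Q(\pi,h)\le\frac n{n-1}\,\frac{K\lambda^2}{4t}\Big(1+\frac tm\Big).$$

We test two targets, using (6) with $M=2$ and $M=3$.

- For $u_y=1(h_y=1)$, we have $u^{\rm T}h=n/2$ and $v_*\le t/\lambda^2$.
- For $u=h$, we have $u^{\rm T}h=n$ and $v_*\le2(t+2)/\lambda^2$.

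Taking the larger of the two ratios gives

$$\rho(Q)\ge\frac{\kappa\,n(n-1)}{K(1+t/m)}\ge\kappa K(1-3\delta-5/K)\ge\kappa K(1-5\delta).\qquad∎$$

### S5 Proof of Theorem 4

Here $u_y=y/(K-1)$, and we call these numbers *levels*. Lemma 1 gives

$$v_*(\pi,u)\ge\operatorname{Var}_\pi(u_Y)+t/(2\lambda^2).\tag{10}$$

Every price is at least one. In the lower bounds we may therefore assume that $K$ and $t$ exceed any fixed constant.

**Upper Bound in (a).** Let $M=\min(K,\lceil t^{1/3}\rceil+1)$. Choose $M$ levels, including $0$ and $1$, with gaps at most $2/(M-1)$. Round to these levels and apply randomized response.

The rounding variance is zero if $M=K$, and at most $(M-1)^{-2}\le t^{-2/3}$ otherwise. So (7), with $g(s)=s-u_y$, shows that the unbiased function $\phi$ has $\operatorname{Var}_y\phi\le6Mt/\lambda^2$. Now decrease the privacy parameter slightly, so that the bound becomes $7Mt/\lambda^2$ and all ratios within rows are strictly below $t$.

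The $M$ rows of this release are linearly independent. Complete them to a basis of $\mathbb R^K$ with $K-M$ positive vectors whose entry ratios are below $t$. Scale the new vectors to be sufficiently small, subtract their sum from the first row, and append them as rows. The result is a PRAM matrix.

Give the new outputs the same value of $\phi$ as the first output. The law of $\phi(Z)$ given $Y$ is unchanged. By (10), the regression price is at most $14M$.

**Lower Bound in (a).** Let $Q$ be any release and let $\phi$ be one fixed solution of $Q^{\rm T}\phi=u$. Put $v=\max_y\operatorname{Var}_y\phi$. At the point mass at $y$, rounding to $\{0,u_y,1\}$ and using (7) gives $v_*\le C/t$. It therefore suffices to show that

$$v\ge c\min(K/t,\ t^{-2/3}).\tag{11}$$

Let $\delta$ be the smallest positive multiple of $1/(K-1)$ that is at least $4\sqrt v$. Then $\delta\le4\sqrt v+1/(K-1)$. If $\delta>1/2$ and $K\ge5$, then $v\ge1/256$ and (11) holds.

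Otherwise, consider the levels $s_i=1-i\delta\ge1/2$, for $i\ge0$. There are at least $1/(2\delta)$ of them. The events $\{|\phi-s_i|<\delta/2\}$ are disjoint, and $\phi\ge1/4$ on each.

By Chebyshev's inequality, the $i$th event has probability at least $3/4$ at level $s_i$. By privacy, it has probability at least $3/(4t)$ at level $0$. Hence

$$v\ge E(\phi^2\mid Y=0)\ge\frac3{128\,t\delta}.$$

Together with the upper bound on $\delta$, this proves (11).

**Upper Bound in (b).** By (a), we may assume $t\ge4$. Put $w_0=1$ and $w_\ell=2^{-2^{\ell-1}}$ for $\ell\ge1$. Let $N$ be the first $\ell\ge1$ with $w_\ell\le\max\{t^{-1/2},1/(K-1)\}$. Then

$$N\le C\log\{2+\min(\varepsilon,\log K)\}.$$

Let $G_\ell=w_\ell\mathbb Z\cap[0,1]$, except that $G_N$ is the set of all $K$ levels if $K-1\le\sqrt t$. Each $G_\ell$ has at most $t+1$ points, spaced at least $w_\ell$ apart. The release picks $\ell$ uniformly from $\{1,\dots,N\}$ and rounds $u_Y$ to $W_\ell\in G_\ell$. It publishes $\ell$ and the randomized response to $W_\ell$.

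Fix $\pi$, and let $\mu$ and $\sigma^2$ be the mean and variance of $u_Y$. For $0\le\ell<N$, let $F_\ell$ be the piecewise linear interpolant on $G_\ell$ of

$$s\mapsto(s-\mu)\,1(|s-\mu|>2w_\ell).$$

Then $F_\ell(s)=0$ for $|s-\mu|\le w_\ell$, and $F_\ell(s)=s-\mu$ for $|s-\mu|>3w_\ell$. Also $|F_\ell(s)|\le2|s-\mu|$ everywhere, and $F_0=0$.

Put $F_N(s)=s-\mu$ and $g_\ell=F_\ell-F_{\ell-1}$. On $G_\ell$, the function $g_\ell$ has three properties:

- $|g_\ell(s)|\le3|s-\mu|$.
- It vanishes for $|s-\mu|>3w_{\ell-1}$.
- If $\ell<N$, it also vanishes for $|s-\mu|\le2w_\ell$.

The dyadic grids are nested, and the exceptional last grid involves no rounding. So $E\{g_\ell(W_\ell)\mid Y\}=g_\ell(u_Y)$. Since $\sum_\ell g_\ell(s)=s-\mu$, the function

$$\phi(\ell,z)=\mu+N\phi_{g_\ell}(z)$$

is unbiased for $u_Y$. By (7) and $\{Eg_\ell(W_\ell)\}^2\le Eg_\ell(W_\ell)^2$,

$$\operatorname{Var}_\pi\phi\le N\sum_\ell E\phi_{g_\ell}^2\le CN\sum_\ell\Big\{Eg_\ell(W_\ell)^2+\frac1t\sum_{G_\ell}g_\ell^2\Big\}.$$

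The first two properties give $\sum_{G_\ell}g_\ell^2\le Cw_{\ell-1}^3/w_\ell\le Cw_{\ell-1}$. These terms have a bounded sum.

If $\ell<N$ and $g_\ell(W_\ell)\ne0$, then

$$w_\ell<|u_Y-\mu|\le4w_{\ell-1},\qquad|W_\ell-\mu|\le2|u_Y-\mu|.$$

A given value of $u_Y$ satisfies the first condition for at most three indices $\ell$. Hence $\sum_{\ell<N}Eg_\ell(W_\ell)^2\le C\sigma^2$. Finally, $Eg_N(W_N)^2\le9(\sigma^2+1/t)$.

Thus $\operatorname{Var}_\pi\phi\le CN(\sigma^2+1/t)$. By (10), the regression price is at most $CN$.

**Lower Bound in (b).** The next lemma limits the number of scales about which one output can be informative.

**Lemma 2.** *Let $f$ take values in $[0,1]$ on $2^L$ equally likely points. Let $f_j$ be its conditional expectation on the $2^j$ dyadic blocks of depth $j$. Then*

$$\sum_{j=1}^{L-1}\frac1j\,E\frac{(f_{j+1}-f_j)^2}{4^{-j}+f_j}\le(4\log8)\,Ef.$$

*Proof.* For $x\in[0,1]$, define

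$$\Phi_j(x)=\frac xj\log\frac2{x+4^{-j}}\ge0.$$

The function $s\mapsto\log\{2/(x+4^{-s})\}$ is concave and is nonnegative at $s=0$. Its ratio to $s$ is therefore nonincreasing, so $\Phi_{j+1}\le\Phi_j$.

Also $\Phi_j''(x)\le-1/\{j(x+4^{-j})\}$ and $0\le f_{j+1}\le2f_j$. Taylor's theorem and the martingale property give

$$\frac1{4j}E\frac{(f_{j+1}-f_j)^2}{4^{-j}+f_j}\le E\Phi_j(f_j)-E\Phi_j(f_{j+1})\le E\Phi_j(f_j)-E\Phi_{j+1}(f_{j+1}).$$

Sum over $j$ and use $\Phi_1(x)\le x\log8$. ∎

Let $Q$ be any release. Put

$$L=\lfloor\log_2K\rfloor,\qquad J=\min\{L-1,\lfloor\log_4(t/2)\rfloor\},$$

and consider the first $2^L$ categories. For $1\le j\le J$, let $B$ be a dyadic block of depth $j$, with halves $B_-,B_+$, first element $y_0$ and last element $y_1$. With $p=4^j/t\le1/2$, take

$$\pi=(1-p)\,1_{\{y_0\}}+p\,{\rm Unif}(B),\qquad h=\tfrac12\{{\rm Unif}(B_+)-{\rm Unif}(B_-)\}.$$

Then $u^{\rm T}h\ge2^{-j-3}$ and $u_{y_1}-u_{y_0}\le2^{-j}$. Round to $\{0,u_{y_0},u_{y_1},1\}$ and apply (7) with $g(s)=s-u_{y_0}$. This gives

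$$v_*(\pi,u)\le C(p4^{-j}+1/t)\le C/t.$$

For each output $z$, let $M_z=\max_yQ_{zy}$ and $f^z(y)=Q_{zy}/M_z$. Privacy gives $Q_{zy_0}\ge M_z/t$. Hence, at every point of $B$,

$$(Q\pi)_z\ge\frac{4^jM_z}{2t}(4^{-j}+f^z_j),\qquad(Qh)_z^2=M_z^2(f^z_{j+1}-f^z_j)^2.$$

Insert these bounds in $1/\rho^{\rm reg}(Q)\le v_*I_Q(\pi,h)/(u^{\rm T}h)^2$ and average over the blocks of depth $j$. We obtain

$$\frac1{\rho^{\rm reg}(Q)}\le C\sum_zM_z\,E\frac{(f^z_{j+1}-f^z_j)^2}{4^{-j}+f^z_j}.$$

Divide by $j$, sum over $j\le J$, and apply Lemma 2. Since $\sum_zM_zEf^z=1$, it follows that

$$\rho^{\rm reg}(Q)\ge c\sum_{j=1}^J\frac1j\ge c\log\{2+\min(\varepsilon,\log K)\}.\qquad∎$$
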